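\documentclass[11pt]{article}

\usepackage{amssymb,amsmath}

\newcommand{\qed}{\hfill $\square$ \smallbreak}
\newenvironment{proof}{\noindent\textbf{Proof:}}{\qed}
\newcommand{\DF}{\mathcal{DF}_{\delta}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\begin{document}

\parskip 1ex

\title{A Short Proof of Stability of Adversarial Routing\\ with Feedback and Bounded Stalling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study routing against an adversary that may stall links and has to slow its injections when it is told of the stalls, with a bounded delay.
Chlebus, Cholvi and Kowalski showed that universal stability of a scheduling policy with two packet priorities implies its universal stability against such adversaries.
Their proof assumes a bound on the number of consecutive stalls of a link.
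We give a shorter proof under the same assumption.
It keeps their simulation of stalls by packets, and replaces their analysis of feedback by a single count.
Separately, we show that the theorem is false without the assumption.
\end{abstract}

\section{Introduction}

We study store-and-forward networks in which a transmission may fail and have to be repeated.
Each such stall wastes one round of a link.
Congestion control compensates by admitting less traffic, but only after news of the stall has arrived.
The question is which scheduling policies keep the number of packets bounded in spite of this lag.

Chlebus, Cholvi and Kowalski~\cite{CCK} formalized this as the adversarial model~$\DF$, in which feedback takes at most $\delta$ rounds.
Their main result~\cite[Theorem~2]{CCK} is that universal stability in the $2$-priority model carries over to~$\DF$.
Its proof uses a bound~$\tau$ on the number of consecutive stalls of a link.
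This parameter is not mentioned in the statement of the theorem.
It enters in the proof of their Lemma~3, and in their Section~5 it separates transient failures from permanent ones.
We call the existence of such a bound \emph{bounded stalling}.

\paragraph{Our contributions.}

We give a short proof of this theorem, for every rate less than~$1$, every burstiness, every~$\delta$ and every~$\tau$.
The proof is in Section~\ref{sec:stability} and uses no earlier result.

The difficulty is that notifications of stalls may arrive out of order and in batches, and then wait for one another before they take effect.
The proof in~\cite{CCK} controls each stall individually.
It constructs an increasing bijection from the stalls to the rounds in which the adversary reacts, and bounds the displacement of this bijection by a case analysis and a minimal counterexample.
We need none of these steps.
Instead, we cut a time interval at the last round in which the adversary does not react.
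No notification can be kept waiting past such a round, and the required inequality follows by counting.
The remaining step, which replaces each stall by a high-priority packet, is taken from~\cite{CCK}, and we obtain the same injection rate for the simulation.

Section~\ref{sec:unbounded} is not needed for the proof.
It shows that bounded stalling has to be read as part of the theorem.
We exhibit a policy that is universally stable with two priorities, but is unstable when runs of stalls, each of them finite, may be arbitrarily long.

\paragraph{The related work.}

Adversarial queuing originates with Borodin et al.~\cite{BKRSW} and Andrews et al.~\cite{AAFLLK}.
Borodin et al.~\cite{BOR} examined links whose capacities or speeds vary in time.

\`{A}lvarez et al.~\cite{ABDSF} introduced the priority model, together with two models of faulty links that have no feedback delay, called the failure model and the reliable model.
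To our knowledge, the connection between failures and priorities originates there.
Our Lemma~\ref{lem:count} can be read as saying that delayed feedback amounts to an undelayed constraint with a greater burstiness.
Node failures were added by \`{A}lvarez et al.~\cite{ABS}, and Cholvi et al.~\cite{CGJK} applied the failure model to collisions in radio networks.

Going back to the last idle round of a server is the standard busy-period argument of queuing theory.
Here it is applied to notifications rather than to packets.
The only earlier proof of the theorem that we know of is that of~\cite{CCK}.

\section{The adversarial models}
\label{sec:model}

A network is a finite directed graph with a queue at each link.
Rounds are numbered from~$1$, and all queues are initially empty.
A round begins with the adversary injecting packets, each with a path that repeats no link.
Then a \emph{scheduling policy} selects one packet in each nonempty queue for transmission.
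A transmitted packet joins the next queue on its path, or leaves the network if the path has ended.
We count the packets present in a round after its injections.

A selection may depend on the round and on all the injections and successful transmissions so far.
Any ties that a policy leaves open are resolved by the adversary.

For a link $q$ and an interval $T$ of rounds, let $I_q(T)$ be the number of packets injected during~$T$ whose paths include~$q$.

\subsection{Two priorities}

A \emph{regular adversary} of type $(r,b)$, with rate $r$ and burstiness~$b$, satisfies $I_q(T)\le r|T|+b$ for all $q$ and~$T$, and all transmissions succeed.
In the \emph{$2$-priority model}, such an adversary also labels each injected packet as high or low.
The policy is run on each of the two classes separately.
A link transmits the selected high packet if there is one, and the selected low packet otherwise.

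\subsection{Delayed feedback}

In the model $\DF$, where $\delta$ is a positive integer, there is one class of packets.
The adversary may \emph{stall} a link with a nonempty queue, and then the selected packet stays in the queue for this round.
A round is \emph{clear} for~$q$ if $q$ is not stalled in it.

A stall of $q$ in round $u$ produces a notification, which arrives in a round of $[u,u+\delta]$ chosen by the adversary.
A notification arriving in round~$v$ \emph{claims} the earliest round, from $v$ on, that no other notification of~$q$ has claimed yet.
Simultaneous notifications do this one after another.
The claimed rounds are called \emph{reactive} for~$q$.\footnote{Distinct notifications claim distinct rounds, as described in Section~3.2 of~\cite{CCK} and as used in Lemma~2 there. The pseudocode in Figure~3 of that paper leaves its pointer at the last claimed round, where the next round is meant.}

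We use two counts:
\begin{align*}
c_q(T) &= \text{the number of rounds of $T$ that are clear for $q$},\\
n_q(T) &= \text{the number of rounds of $T$ that are not reactive for $q$}.
\end{align*}
An adversary of type $(r,b)$ in $\DF$ has to satisfy, for all $q$ and $T$, the \emph{admissibility condition}
\begin{equation}
\label{eqn:admissible}
I_q(T)\le r\, n_q(T)+b .
\end{equation}

An execution has \emph{bounded stalling} if, for some positive integer~$\tau$, no link is stalled in more than $\tau$ consecutive rounds.
The number $\tau$ may depend on the execution.
Every block of $\tau+1$ rounds then includes a clear round, so
\begin{equation}
\label{eqn:clear}
c_q(T)\ge \frac{|T|}{\tau+1}-1 .
\end{equation}

\begin{definition}
An execution is \emph{stable} if the number of packets in the network is bounded over time.
A policy is \emph{universally stable} in a model if all its executions in this model are stable, for every network and every type $(r,b)$ with $0\le r<1$.
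\end{definition}

\section{Stability of scheduling policies}
\label{sec:stability}

We first bound injections in terms of clear rounds.

\begin{lemma}
\label{lem:count}
An adversary of type $(r,b)$ in $\DF$ satisfies $I_q(T)\le r\,(c_q(T)+\delta)+b$, for all $q$ and~$T$.
\end{lemma}

\begin{proof}
By~\eqref{eqn:admissible}, it suffices to show $n_q(T)\le c_q(T)+\delta$.
Removing reactive rounds from the end of~$T$ preserves $n_q(T)$ and does not increase $c_q(T)$, and the empty interval is trivial.
So we may assume that the last round~$t$ of~$T$ is never claimed.

The notification of a stall in a round $u\in T$ with $u\le t-\delta$ arrives by round~$t$.
It finds $t$ unclaimed, so it claims a round of $[u,t]\subseteq T$.
Thus all but at most $\delta$ stalls in~$T$ claim distinct rounds of~$T$.
This means $|T|-c_q(T)-\delta\le |T|-n_q(T)$, as required.
\end{proof}

\begin{theorem}[Chlebus, Cholvi and Kowalski]
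\label{thm:main}
If a scheduling policy is universally stable in the $2$-priority model, then it is universally stable in $\DF$ with bounded stalling, for every~$\delta$.
\end{theorem}

\begin{proof}
Take an execution in $\DF$ of type $(r,b)$, with $r<1$ and stalling bound~$\tau$.
In the $2$-priority model, inject the same packets as low packets.
Whenever a link~$q$ is stalled, also inject a high packet whose path is just~$q$.
Each high packet is transmitted and leaves in the round of its injection, so it blocks the link exactly as the stall did.
By induction on rounds, with ties resolved in the same way, the low packets move as in the given execution.

The number of packets of both classes injected for $q$ during an interval~$T$ is
\begin{align*}
I_q(T)+|T|-c_q(T)
&\le |T|-(1-r)\,c_q(T)+r\delta+b
&&\text{by Lemma~\ref{lem:count}}\\
&\le \Bigl(1-\frac{1-r}{\tau+1}\Bigr)|T|+\delta+b
&&\text{by \eqref{eqn:clear} and $\delta\ge 1$.}
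\end{align*}
So the new adversary has rate less than~$1$.
Its execution is stable by assumption, and hence so is the given one.
\end{proof}

The policies Farthest-To-Go (FTG), Nearest-From-Source (NFS) and Shortest-In-System (SIS) are universally stable in the $2$-priority model~\cite{ABDSF}.
So we recover the application made in~\cite{CCK}.

\begin{corollary}
Each of FTG, NFS and SIS is universally stable in $\DF$ with bounded stalling.
\end{corollary}

\section{Unbounded stalling}
\label{sec:unbounded}

In this section, we show that bounded stalling cannot be dropped from Theorem~\ref{thm:main}.
We begin with the converse of that theorem, which will let us work with a single class of packets.

\begin{lemma}
\label{lem:converse}
If a policy is universally stable in $\DF$ with bounded stalling, then it is universally stable in the $2$-priority model.
\end{lemma}

\begin{proof}
Take a $2$-priority execution of type $(r,b)$ with $r<1$.
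Its high packets form an execution in $\DF$ without stalls, so their number never exceeds some~$H$.

For the low packets, regard a link as stalled when it holds a low packet and transmits a high one.
Let notifications arrive immediately, so that the reactive rounds are the stalled ones.
Suppose that $q$ is stalled $w$ times in~$T$.
At most $H$ of the $w$ high packets responsible were injected before~$T$.
Hence the number $\ell$ of low packets injected for $q$ during~$T$ satisfies
\[
\ell+w\le r|T|+b+H .
\]
This gives $\ell\le r(|T|-w)+b+H$, which is admissibility for the type $(r,b+H)$.
Taking $w=|T|$ shows that a run of stalls has length at most $(b+H)/(1-r)$.
So the low packets form an execution in $\DF$ with bounded stalling, and their number is bounded as well.
\end{proof}

\paragraph{A policy with a timeout.}

First-In-First-Out (FIFO) selects a packet that entered the queue earliest, and NFS selects one that has crossed the fewest links.
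We define the policy \textsc{Timeout} as follows.
In a queue of $k$ packets, it follows FIFO if some packet has already waited there for at least $k^2$ rounds, and it follows NFS otherwise.

The second half of the next proof adapts the induction on distance that Andrews et al.~\cite{AAFLLK} used for FTG and NFS.

\begin{lemma}
\label{lem:timeout}
\textsc{Timeout} is universally stable in $\DF$ with bounded stalling.
\end{lemma}

\begin{proof}
Take an execution of type $(r,b)$, with $r<1$ and stalling bound~$\tau$, in a network with $m$ links.
Put $\beta=b+r\delta$, so that $I_q(T)\le r\,c_q(T)+\beta$ by Lemma~\ref{lem:count}.
Consider only the rounds up to some horizon~$h$.
Let $M$ be the largest number of packets present in any of them, and assume $M\ge 1$.
The constants in the $O$-notation below depend only on $r,b,\delta,\tau$ and~$m$.

Suppose that the queue of $q$ is nonempty throughout an interval~$T$.
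Then $q$ transmits $c_q(T)$ distinct packets during~$T$, so
\[
c_q(T)\le M+I_q(T)\le M+r\,c_q(T)+\beta .
\]
Hence $c_q(T)=O(M)$, and $|T|=O(M)$ by~\eqref{eqn:clear}.
So a packet waits $O(M)$ rounds in a queue.
It follows that there is $L=O(\sqrt{M})$ such that every queue with more than $L$ packets follows NFS.

Let $M_i$ be the largest number of simultaneously present packets that have crossed fewer than $i$ links.
Then $M_0=0$ and $M_m=M$.
Fix $i<m$, a link~$q$ and a round~$t\le h$.
Call a packet \emph{early} if $q$ is among the first $i+1$ links of its path.
Let $u<t$ be the last clear round in which $q$ transmitted no early packet.
If there is no such round, let $u=0$, when the network is empty.
In round~$u$ the queue held at most $L$ early packets, since otherwise it would have followed NFS and transmitted one of them.

Let $T=[u+1,t]$, and consider the early packets that are in the queue of~$q$ at some time in~$T$.
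In round~$u$, each of them was in this queue, or was present and had crossed fewer than $i$ links, or was not injected yet.
So there are at most $L+M_i+r\,c_q(T)+\beta$ of them.
By the choice of~$u$, at least $c_q(T)-1$ of them left the queue before round~$t$.
At most $L+M_i+\beta+1$ remain in round~$t$.
Summing over the links gives
\[
M_{i+1}\le m\,(M_i+L+\beta+1).
\]
Therefore $M=M_m=O(L+1)=O(\sqrt{M})$.
This bounds $M$ independently of~$h$.
\end{proof}

\paragraph{Slowing down an unstable execution.}

We use one published fact, due to Andrews et al.~\cite{AAFLLK}: in some network, FIFO has an unstable execution against a regular adversary of some type $(r,b)$ with $r<1$.

\begin{theorem}
\label{thm:necessary}
\textsc{Timeout} is universally stable in the $2$-priority model.
For every~$\delta$, it has an unstable execution in $\DF$ with rate less than~$1$ in which every run of stalls is finite.
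\end{theorem}

\begin{proof}
The first claim follows from Lemmas~\ref{lem:converse} and~\ref{lem:timeout}.

For the second claim, take the unstable execution of FIFO above, and let $N_j$ be the number of packets present in its round~$j$.
Replace round $j$ by a phase of $N_j^2+1$ rounds.
Make the injections of round~$j$ in the first round of the phase.
Stall every link with a nonempty queue in all the rounds of the phase except the last, and let notifications arrive immediately.

Suppose that, after its injections, phase $j$ has the same queues in the same order as round~$j$ of FIFO.
In the last round of the phase, each queue has at most $N_j$ packets, and each packet has waited at least $N_j^2$ rounds.
So \textsc{Timeout} follows FIFO everywhere.
With ties resolved as in the original execution, it makes exactly the transmissions of round~$j$.
By induction, phase~$j$ has $N_j$ packets for every~$j$, so the new execution is unstable.

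It remains to verify admissibility.
If an interval $T$ includes no first round of a phase, then $I_q(T)=0$.
If it includes the first rounds of $k\ge 1$ phases, then it includes the last rounds of at least $k-1$ phases, and these are not reactive for any link.
Hence
\[
I_q(T)\le rk+b\le r\,n_q(T)+b+1 ,
\]
which is~\eqref{eqn:admissible} for the type $(r,b+1)$.
\end{proof}

\section{Conclusion}

We gave a short proof that universal stability with two priorities implies universal stability under delayed feedback with bounded stalling.
The whole effect of feedback is captured by one observation: a notification never waits past a round that is not reactive.
The converse implication also holds, so the two models have the same universally stable policies.

Without bounded stalling, the theorem fails.
Our counterexample consults waiting times, and it does not settle whether the bound can be dropped for policies that consult only paths and the relative order of events.

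\end{document}
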